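\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Prob}{\operatorname{Prob}}
\newcommand{\Quant}{\operatorname{Quant}}
\newcommand{\WCQ}{\operatorname{Quant}^{\mathrm{WC}}_{\varepsilon,\rho}}
\newcommand{\LP}{\operatorname{LP}_\varepsilon}
\newcommand{\Pn}{\widehat{\mathbb P}_n}
\newcommand{\Pt}{\mathbb P_{\mathrm{test}}}

\title{Conformal Coverage under L\'evy--Prokhorov Shifts:\\ A Proof by Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
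Split conformal prediction is valid because of a count: when $n+1$ scores take turns as the test score, the $k$ smallest are covered. We show that the same count, with one more term, proves the coverage theorem of Aolaritei, Wang, Zhu, Jordan, and Marzouk for L\'evy--Prokhorov (LP) distribution shifts. We give every score a shifted partner, which restores the symmetry that the shift had broken. Each of the $k$ smallest scores then has a partner that is either covered or displaced by more than the local radius, and taking expectations gives the theorem. A single explicit distribution connects this count to the worst-case quantile that defines the prediction set. The proof allows ties and atoms, and it cites no other result. The count also yields the exact worst-case coverage at every sample size.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Conformal prediction turns a fitted model and a calibration sample into prediction sets whose coverage is guaranteed at any sample size \cite{vovk}. The guarantee comes from symmetry: the test point could trade places with any calibration point. A distribution shift singles out the test point, and coverage may then be lost.

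Aolaritei, Wang, Zhu, Jordan, and Marzouk \cite{source} recover a guarantee for L\'evy--Prokhorov (LP) shifts. Such a shift may move every score by at most $\varepsilon$ (a local perturbation) and a fraction $\rho$ of the scores arbitrarily (a global perturbation). Their threshold is the largest $(1-\alpha)$-quantile over an LP ball around the empirical distribution of $n$ calibration scores. Their main theorem bounds its coverage from below by
\[
 \frac{\lceil n(1-\alpha+\rho)\rceil}{n+1}-\rho .
\]
They prove it by solving two optimization problems over the ball, one for quantiles and one for distribution functions, and combining the solutions with a known bound on order statistics.

In this paper, we prove the same theorem by restoring the symmetry instead. Our contributions are the following.
\begin{enumerate}
\item \textbf{One distribution for the worst-case quantile.} To show that a score $t$ is accepted, we spend the global perturbation budget on moving mass to $t$ itself. No formula for the worst-case quantile is needed (Proposition~\ref{prop:accept}).
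\item \textbf{One count for the coverage.} We draw $n+1$ pairs from a coupling of the calibration and test distributions, and let each pair supply the test score in turn. With $k=\lceil n(1-\alpha+\rho)\rceil$, every realization satisfies
\[
 \#\{\text{covered pairs}\}+\#\{\text{globally perturbed pairs}\}\ \ge\ k .
\]
The expectation of this inequality gives the theorem (Theorem~\ref{thm:main}).
\item \textbf{Exact worst-case coverage.} Since the first count is also nonnegative, the same inequality gives a slightly better bound, and this bound is attained (Proposition~\ref{prop:exact}).
\end{enumerate}
The first two items make up the whole proof of the theorem. The third is a by-product.

\subsection{Related Work}
\label{subsec:related}

Three lines of work bear on our argument: ambiguity sets, inflated thresholds, and counting proofs.

\medskip
\noindent\emph{Ambiguity Sets.} The theorem and the prediction set are due to \cite{source}, whose proof adapts the plan of Cauchois, Gupta, Ali, and Duchi \cite{cauchois} for $f$-divergence balls. It is the only earlier proof of the full statement that we know. Even after removing the halves of its two propositions that the theorem does not need, that proof has four parts:
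\begin{enumerate}
\item[(a)] a lower bound on the worst-case quantile, obtained from a sequence of piecewise-defined distribution functions, a feasibility computation, and the left-continuity of quantiles;
\item[(b)] a lower bound on the distribution function of every member of the ball;
\item[(c)] conditioning on the calibration sample, in order to apply (b) at a random threshold;
\item[(d)] a lower bound on the expected value of a distribution function at an order statistic, imported from \cite[Lemma~D.3]{cauchois}.
\end{enumerate}
We replace the sequence in (a) by one distribution. The idea of translating by $\varepsilon$ and then relocating mass $\rho$ is taken from \cite{source}; see also \cite{bennouna} for this model of perturbations. Our change is to send that mass to the score being tested, which removes the limit. We replace (b), (c), and (d) together by one count, which is barely longer than the usual proof of (d) alone.

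Among later works, \cite{rahaman} recalls the LP construction in the context of safe planning, and \cite{long} restates the guarantee and adds a version conditional on the calibration sample. High-probability certificates over general transport balls are obtained by duality in \cite{xu}, and \cite{ramos} describes coverage under a shift as a transformed beta variable.

\medskip
\noindent\emph{Inflated Thresholds.} Gendler, Weng, Daniel, and Romano \cite[Theorem~1]{gendler} compare a perturbed test score with its clean version and add the largest possible increase to the threshold. This is the mechanism of the case $\rho=0$. Ghosh et al.\ \cite[Proposition~2]{ghosh} allow the comparison to fail with a prescribed probability. We borrow the comparison with a clean score from these works. Here the clean score is supplied by a coupling, and the comparison is made at all $n+1$ indices at once.

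\medskip
\noindent\emph{Counting Proofs.} Bounding the number of uncovered indices deterministically and then averaging is the classical method of conformal prediction \cite{vovk}. It also underlies the analysis of the jackknife+ \cite{jackknife} and the total variation bounds of \cite{beyond}. We claim no novelty for the method. Our observation is that, when applied to coupled pairs, it contains all the probability needed for the LP theorem.

\subsection{Mathematical Notation}

Score distributions are Borel probability measures on $\R$. We write $\Gamma(\mathbb P,\mathbb Q)$ for the set of couplings of $\mathbb P$ and $\mathbb Q$, that is, the laws of pairs $(S,T)$ with $S\sim\mathbb P$ and $T\sim\mathbb Q$. For $\beta\in(0,1]$, let
\[
 \Quant(\beta;\mathbb Q):=\inf\{q\in\R:\ \mathbb Q((-\infty,q])\ge\beta\}.
\]
Real numbers $z_1,\dots,z_n$ have empirical distribution $\Pn:=\frac1n\sum_{j=1}^n\delta_{z_j}$ and sorted values $z_{(1)}\le\dots\le z_{(n)}$, so that $\Quant(\beta;\Pn)=z_{(\lceil n\beta\rceil)}$. The size of a finite set $A$ is $|A|$, and $x_+:=\max\{x,0\}$.

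\subsection{Preliminaries on Split Conformal Prediction}

Fix a measurable scoring function $s:\mathcal X\times\mathcal Y\to\R$. The calibration points $(X_j,Y_j)$, $1\le j\le n$, have scores $z_j=s(X_j,Y_j)$, from which one computes a threshold $\widehat q$. The prediction set at $x$ is $\{y:s(x,y)\le\widehat q\}$. A test point $(X_{n+1},Y_{n+1})$ is therefore covered exactly when its score is at most $\widehat q$. In particular, the coverage probability depends only on the joint law of the $n+1$ scores, and we may compute it from any random variables with that law.

\section{L\'evy--Prokhorov Shifts and the Worst-Case Quantile}
\label{sec:quantile}

This section reduces membership in the prediction set to a condition on a count. Fix $\varepsilon\ge0$ and $0\le\rho\le\alpha<1$, which includes the range $\rho<\alpha$ considered in \cite{source}, and set
\[
 k:=\lceil n(1-\alpha+\rho)\rceil\in\{1,\dots,n\}.
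\]

\begin{definition}[LP discrepancy and worst-case quantile \cite{source}]
For distributions $\mathbb P,\mathbb Q$ on $\R$, let
\begin{align*}
 \LP(\mathbb P,\mathbb Q)&:=\inf_{\gamma\in\Gamma(\mathbb P,\mathbb Q)}\gamma\{(u,v):|u-v|>\varepsilon\},\\
 \WCQ(1-\alpha;\mathbb P)&:=\sup\{\Quant(1-\alpha;\mathbb Q):\ \LP(\mathbb P,\mathbb Q)\le\rho\}.
\end{align*}
\end{definition}

The coverage theorem requires only the following property of this supremum.

\begin{proposition}[Acceptance criterion]
\label{prop:accept}
Let $z_1,\dots,z_n,t\in\R$. If fewer than $k$ indices $j$ satisfy $z_j+\varepsilon<t$, then
\[
 t\le\WCQ(1-\alpha;\Pn).
\]
\end{proposition}

The proofs are collected in Appendix~\ref{sec:proofs}. For this one, translate $\Pn$ by $\varepsilon$ and move as much mass as the budget allows from below $t$ to $t$. Less than $1-\alpha$ of the mass then remains below $t$.

The hypothesis of Proposition~\ref{prop:accept} says exactly that $t\le z_{(k)}+\varepsilon$. It is also necessary, which recovers the formula of \cite{source} at empirical distributions. The lower bound in Theorem~\ref{thm:main} does not rely on this converse.

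\begin{corollary}[Closed form]
\label{cor:closed}
We have $\WCQ(1-\alpha;\Pn)=z_{(k)}+\varepsilon$. In particular, the worst-case quantile is a measurable function of the scores.
\end{corollary}

\section{Distributionally Robust Coverage}
\label{sec:coverage}

We turn to the prediction set of \cite{source}. With $\Pn$ the empirical distribution of the calibration scores, it is
\begin{equation}
\label{eq:set}
 C^{1-\alpha}_{\varepsilon,\rho}(x;\Pn):=\bigl\{y\in\mathcal Y:\ s(x,y)\le\WCQ(1-\alpha;\Pn)\bigr\}.
\end{equation}

\begin{theorem}[Coverage under LP shifts \cite{source}]
\label{thm:main}
Suppose that the $n$ calibration scores are drawn independently from $\mathbb P$, and that the test score is independent of them and has law $\Pt$, where $\LP(\mathbb P,\Pt)\le\rho$. Then
\begin{equation}
\label{eq:main}
 \Prob\bigl\{Y_{n+1}\in C^{1-\alpha}_{\varepsilon,\rho}(X_{n+1};\Pn)\bigr\}\ \ge\ \frac{\lceil n(1-\alpha+\rho)\rceil}{n+1}-\rho .
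\end{equation}
\end{theorem}

The count accounts for each term of \eqref{eq:main}. Among $n+1$ coupled pairs, the $k$ with the smallest clean scores are candidates for coverage. A local perturbation cannot disqualify a candidate, because the threshold has $\varepsilon$ to spare. Each global perturbation disqualifies at most one, which costs $\rho$ on average. Nothing is assumed about the regularity of $s$, $\mathbb P$, or $\Pt$, and no optimal coupling is needed. If the threshold is instead defined by the closed form $z_{(k)}+\varepsilon$, the count proves \eqref{eq:main} on its own, without Proposition~\ref{prop:accept}.

\begin{remark}[Sampling assumption]
The theorem in \cite{source} writes its hypothesis as $\{s(X_i,Y_i)\}_{i=1}^n\sim\mathbb P$, and the surrounding text calls these scores exchangeable. We read the hypothesis as i.i.d.\ sampling, as in \cite[Theorem~1]{cauchois}. Exchangeability of the calibration scores alone would make the statement false. Indeed, let all of them equal one uniform variable on $[0,1]$, let the test score be an independent uniform variable, and take $\varepsilon=\rho=0$, $n=9$, $\alpha=0.1$. The coverage is $1/2$, while the right-hand side of \eqref{eq:main} is $9/10$. Requiring exchangeability jointly with an independent fresh draw from $\mathbb P$ is the same as i.i.d.\ sampling, since by symmetry each score is then independent of all the others.
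\end{remark}

\begin{remark}[Case $\rho>\alpha$]
The bound \eqref{eq:main} also holds in this range. The proof of Proposition~\ref{prop:accept} does not use $\rho\le\alpha$, and now $k>n$, so every $t$ is accepted and the coverage is $1$. The right-hand side of \eqref{eq:main} is at most $1$, because $k\le n(1+\rho)+1\le(n+1)(1+\rho)$.
\end{remark}

As in \cite{source}, a small adjustment of the level gives nominal coverage.

\begin{corollary}[Nominal coverage]
\label{cor:nominal}
In the setting of Theorem~\ref{thm:main}, suppose that $(n+1)(\alpha-\rho)\ge1$, and put $\beta:=\alpha+(\alpha-\rho-1)/n$. Then $C^{1-\beta}_{\varepsilon,\rho}(X_{n+1};\Pn)$ contains $Y_{n+1}$ with probability at least $1-\alpha$.
\end{corollary}

The corresponding corollary of \cite{source} has $-2$ in place of $-1$, so it uses the next order statistic and its set contains ours. The difference is only a matter of rounding. Finally, the count determines how much slack is left in \eqref{eq:main}.

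\begin{proposition}[Exact worst-case coverage]
\label{prop:exact}
Let $N\sim\operatorname{Binomial}(n+1,\rho)$. Over all pairs of score distributions with $\LP(\mathbb P,\Pt)\le\rho$, the minimum of the probability in \eqref{eq:main} equals
\begin{equation}
\label{eq:exact}
 \frac{\mathbb E(k-N)_+}{n+1}=\frac{k}{n+1}-\rho+\frac{\mathbb E(N-k)_+}{n+1}.
\end{equation}
\end{proposition}

For the minimizing pair constructed in the proof, the coverage given the calibration sample is $(U-\rho)_+$, where $U$ is the $k$th smallest of $n$ independent uniform variables. Thus \eqref{eq:exact} is the mean of a transported beta law in the sense of \cite{ramos}.

\appendix

\section{Proofs}
\label{sec:proofs}

The complete argument for Theorem~\ref{thm:main} consists of the first proof in each subsection.

\subsection{Proofs of Section~\ref{sec:quantile}}

\begin{proof}[Proof of Proposition~\ref{prop:accept}]
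Let $S\sim\Pn$. The event $\{S+\varepsilon<t\}$ has probability $m\le(k-1)/n<1-\alpha+\rho$. Using an independent coin, choose a subevent $E$ of it with probability $\min\{m,\rho\}$. Put $T:=t$ on $E$ and $T:=S+\varepsilon$ elsewhere, and let $\mathbb Q$ be the law of $T$. Then
\[
 \LP(\Pn,\mathbb Q)\le\Prob(E)\le\rho
 \qquad\text{and}\qquad
 \Prob\{T<t\}=(m-\rho)_+<1-\alpha .
\]
Hence $t\le\Quant(1-\alpha;\mathbb Q)\le\WCQ(1-\alpha;\Pn)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:closed}]
Proposition~\ref{prop:accept} with $t=z_{(k)}+\varepsilon$ gives ``$\ge$''. For ``$\le$'' we argue as in \cite{source}. Let $\LP(\Pn,\mathbb Q)\le\rho$. Any pair $(S,T)$ with $S\sim\Pn$ and $T\sim\mathbb Q$ satisfies
\[
 \Prob\{T\le z_{(k)}+\varepsilon\}\ge\Prob\{S\le z_{(k)}\}-\Prob\{|S-T|>\varepsilon\}.
\]
Optimizing over couplings shows that the left-hand side is at least $k/n-\rho\ge1-\alpha$. Thus $\Quant(1-\alpha;\mathbb Q)\le z_{(k)}+\varepsilon$.
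\end{proof}

\subsection{Proofs of Section~\ref{sec:coverage}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $p$ be the coverage probability. Take any $\gamma\in\Gamma(\mathbb P,\Pt)$, draw independent pairs $(S_1,T_1),\dots,(S_{n+1},T_{n+1})$ from $\gamma$, and define
\[
 A:=\{i:\ \text{fewer than $k$ indices $j\ne i$ satisfy } S_j+\varepsilon<T_i\},
 \qquad
 B:=\{i:\ |S_i-T_i|>\varepsilon\}.
\]
Sort the indices by increasing $S_i$, breaking ties arbitrarily, and let $i$ be one of the first $k$. Fewer than $k$ indices $j$ have $S_j<S_i$. If $i\notin B$, then $S_j+\varepsilon<T_i$ implies $S_j<S_i$, so $i\in A$. Therefore
\begin{equation}
\label{eq:count}
 |A|+|B|\ge k .
\end{equation}
For each $i$, the vector $((S_j)_{j\ne i},T_i)$ has law $\mathbb P^{\otimes n}\otimes\Pt$, which is the joint law of the calibration and test scores. So $\Prob\{i\in A\}\le p$ by Proposition~\ref{prop:accept}. Taking expectations in \eqref{eq:count} and dividing by $n+1$ gives
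\[
 p+\gamma\{(u,v):|u-v|>\varepsilon\}\ge\frac{k}{n+1}.
\]
The infimum of the second term over $\gamma$ is $\LP(\mathbb P,\Pt)\le\rho$, which proves \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:nominal}]
The hypothesis gives $\rho\le\beta<1$, so Theorem~\ref{thm:main} applies with $\beta$ in place of $\alpha$. Since $n(1-\beta+\rho)=(n+1)(1-\alpha+\rho)$, the resulting bound is at least $1-\alpha$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exact}]
The two sides of \eqref{eq:exact} agree because $x_+=x+(-x)_+$ and $\mathbb EN=(n+1)\rho$. Keep the notation from the proof of Theorem~\ref{thm:main}. By Corollary~\ref{cor:closed}, $\Prob\{i\in A\}=p$ for every $i$, so $\mathbb E|A|=(n+1)p$.

\medskip
\noindent\emph{Step 1: lower bound.} For $r\in[0,1]$, let $g(r):=\mathbb E(k-N_r)_+$ with $N_r\sim\operatorname{Binomial}(n+1,r)$. The function $g$ is a polynomial, and it is nonincreasing because $N_r$ is stochastically increasing in $r$. By \eqref{eq:count}, $|A|\ge(k-|B|)_+$, and $|B|$ has the law of $N_r$ with $r=\gamma\{(u,v):|u-v|>\varepsilon\}$. Hence $(n+1)p\ge g(r)$. Letting $r$ tend to its infimum over $\gamma$ yields
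\[
 (n+1)p\ge g\bigl(\LP(\mathbb P,\Pt)\bigr)\ge g(\rho).
\]

\noindent\emph{Step 2: attainment.} Let $S$ be uniform on $[0,1]$. Put $T:=2+\varepsilon$ if $S\le\rho$ and $T:=S+\varepsilon$ otherwise. Let $\gamma$ be the law of $(S,T)$, with marginals $\mathbb P$ and $\Pt$. Then $|S-T|>\varepsilon$ exactly when $S\le\rho$, so $\LP(\mathbb P,\Pt)\le\rho$ and $|B|$ has the law of $N$.

Almost surely the $S_i$ are distinct, and $B$ consists of the first $|B|$ indices in sorted order. No $i\in B$ belongs to $A$, since all $n\ge k$ other indices satisfy $S_j+\varepsilon<T_i$. An index $i\notin B$ has $T_i=S_i+\varepsilon$, so it belongs to $A$ exactly when it is among the first $k$. Thus $|A|=(k-|B|)_+$ almost surely, and $(n+1)p=g(\rho)$.
\end{proof}

\end{document}
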